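# A SHORT PROOF OF EXACT RELAXATION FOR TRUST-REGION SUBPROBLEMS IN SWITCHING CONTROL OF THE HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-or-off control of the heat equation with total variation regularization, linearized and $L^1$-penalized at an iterate with a binary switch. Bock de Barillas, Hante and Hintermüller proved that thresholding a minimizer of the relaxed subproblem at almost any level gives a minimizer of the binary subproblem. We give an elementary proof that covers every level in $[0,1)$. It adapts a classical truncation argument: the relaxed switch is written as a convex combination of two feasible switches, one of which approximates the thresholded switch, and the cost splits in the same proportions. The proof uses no coarea formula, integration over levels, compactness or semigroup representation. All required properties of the total variation are derived from its definition.

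**Mathematics Subject Classification.** 35K05, 49M41, 90C11, 26A45.

**Keywords and phrases:** Heat equation, switching control, exact relaxation, total variation.

## Introduction

Pumps, compressors and heating elements are typically either switched off or run within a prescribed operating range. Their input can be modeled as the product of a continuous control and a binary switch, with a total variation term in the cost to discourage frequent switching. The resulting problems combine integer restrictions with differential equations, so it is useful to know when the restrictions can be relaxed without loss.

Several approaches to such problems are available. Sager, Bock and Diehl [1] estimate the error made by rounding a relaxed control. Leyffer and Manns [2] treat total variation regularization by a trust-region method with integer subproblems. For the heat equation, Bock de Barillas, Hante and Hintermüller [3] impose the trust region for the switch through an $L^1$-penalty. Their main result, [3, Thm. 3.5], states that almost every superlevel set of an optimal relaxed switch defines an optimal binary switch for the subproblem.

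The simplest earlier proof of such statements that we know is that of Chan, Esedoḡlu and Nikolova [4]. It is also used by Burger, Dong and Hintermüller [5] and in [3]. The coarea formula of Fleming and Rishel [6] and Fubini's theorem express the relaxed cost as the mean of the costs of all superlevel sets. None of these is below the minimum, so almost all equal it. A further limit removes the exceptional levels, see Chambolle *et al.* [7].

Here we work at a single level. We cut a thin horizontal slice out of the relaxed switch and rescale both the slice and the remainder to the range $[0,1]$. The relaxed cost is a convex combination of the two resulting costs, because $|b+c|=|b|+|c|$ for numbers of the same sign. Hence the rescaled slice is optimal, and it tends to the thresholded switch as its thickness tends to zero.

The ingredients have classical origins. Rescaled slices and the passage to their limit were used by Bombieri, De Giorgi and Giusti [8, Thm. 1] for functions of least gradient, see also [9, 10]. The description of bounded variation by difference quotients goes back to Hardy and Littlewood [11]. Additivity on functions that rise and fall together is known as comonotonic additivity, see Schmeidler [12]. Freezing the continuous control and rewriting the penalty are taken from [3]. Our contribution is to combine these into a direct proof of [3, Thm. 3.5]. Apart from basic Lebesgue integration, the only result it quotes is the well-posedness of the heat equation.

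Section 1 states the control problem and proves the additivity property. Section 2 introduces the subproblem, and Section 3 proves the theorem. Section 4 compares the proof with the earlier ones.

## 1. Problem formulation and a preliminary result

Let $\Omega\subset\mathbb R^n$ be bounded and open with regular boundary, and let $\omega\subset\Omega$ be measurable. The control problem of [3] is

$$
\min\ \frac12\|y(T)-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\int_0^T v\,|u-u_{\rm ref}|^2\,\mathrm dt+\beta\,\mathrm{TV}(v) \tag{1.1a}
$$

subject to

$$
\partial_ty-a\Delta y=v\chi_\omega u\ \text{ in }(0,T)\times\Omega,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=y_0, \tag{1.1b}
$$

$$
u(t)\in\{0\}\cup[u_a,u_b]\quad\text{a.e. in }(0,T), \tag{1.1c}
$$

$$
v(t)\in\{0,1\}\quad\text{a.e. in }(0,T). \tag{1.1d}
$$

Throughout, $T,a,\beta>0$, $\alpha\ge0$, $0<u_a\le u_b$, $y_0,y_d\in L^2(\Omega)$ and $u_{\rm ref}\in L^2(0,T)$. The last condition is implicit in [3] and makes the cost finite. We use the following notation.

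1. We write $\phi(z)=\frac12\|z-y_d\|^2_{L^2(\Omega)}$ for $z\in L^2(\Omega)$, and $b^+=\max\{b,0\}$ for $b\in\mathbb R$.

2. The state space is $W(0,T)=\{y\in L^2(0,T;H_0^1(\Omega)):\partial_ty\in L^2(0,T;H^{-1}(\Omega))\}$.

3. The total variation of $v\in L^1(0,T)$ is
$$
\mathrm{TV}(v)=\sup\Big\{\int_0^Tv\,\psi'\,\mathrm dt:\ \psi\in C_c^1(0,T),\ |\psi|\le1\Big\}\in[0,\infty]. \tag{1.2}
$$
For $S\subset\mathbb R$, the set $\mathrm{BV}(0,T;S)$ consists of all $v\in L^1(0,T)$ with $\mathrm{TV}(v)<\infty$ and $v(t)\in S$ a.e.

4. The set $\Theta$ consists of all $(y,u,v)\in W(0,T)\times L^\infty(0,T)\times\mathrm{BV}(0,T;\{0,1\})$ satisfying (1.1b) and (1.1c). The relaxed set $\tilde\Theta\supset\Theta$ is defined in the same way with $\mathrm{BV}(0,T;[0,1])$.

For $y_0\in L^2(\Omega)$ and a right-hand side $f\in L^2((0,T)\times\Omega)$, the heat equation with zero boundary values has a unique weak solution $y\in W(0,T)$. The map $(y_0,f)\mapsto y(T)\in L^2(\Omega)$ is linear and bounded [13, Sects. 5.9.2 and 7.1.2]. For $u,v\in L^\infty(0,T)$ we denote the solution of (1.1b) by $y(u,v)$.

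By (1.2), $\mathrm{TV}$ is a supremum of continuous linear functionals on $L^1(0,T)$. It is therefore positively homogeneous and lower semicontinuous on that space. We need one more property.

**Lemma 1.1.** *Let $p,q:(0,T)\to\mathbb R$ be integrable, with $(p(t)-p(s))(q(t)-q(s))\ge0$ for all $s,t\in(0,T)$. Then*

$$
\mathrm{TV}(p+q)=\mathrm{TV}(p)+\mathrm{TV}(q).
$$

*Proof.* For $w\in L^1(0,T)$ and $0<h<T$ set

$$
V_h(w)=\frac1h\int_0^{T-h}|w(t+h)-w(t)|\,\mathrm dt .
$$

The increments of $p$ and $q$ never have opposite signs, so $V_h(p+q)=V_h(p)+V_h(q)$. It remains to check that $V_h(w)\to\mathrm{TV}(w)$ as $h\downarrow0$. Writing the $L^1$-norm as a supremum over test functions and shifting the variable, we get

$$
V_h(w)=\sup\Big\{\int_0^Tw(t)\,\frac{\psi(t)-\psi(t-h)}h\,\mathrm dt:\ \psi\in C_c^1(0,T-h),\ |\psi|\le1\Big\}, \tag{1.3}
$$

where $\psi$ is extended by zero. The quotient in (1.3) is the derivative of the average $t\mapsto\frac1h\int_{t-h}^t\psi(s)\,\mathrm ds$, which is admissible in (1.2). Thus $V_h(w)\le\mathrm{TV}(w)$. Conversely, each $\psi$ from (1.2) is admissible in (1.3) for small $h$, and its quotient tends uniformly to $\psi'$. Thus $\liminf_{h\downarrow0}V_h(w)\ge\mathrm{TV}(w)$. □

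## 2. Linearized and penalized problem

Fix $\lambda,\rho\ge0$ and an iterate $(y^k,u^k,v^k)\in W(0,T)\times L^\infty(0,T)\times\mathrm{BV}(0,T;\{0,1\})$. Linearizing $\phi$ at $y^k(T)$ and penalizing the distance to $v^k$ gives the cost

$$
\begin{aligned}
J_{TR}(y,u,v)={}&\phi(y^k(T))+\phi'(y^k(T))\big(y(T)-y^k(T)\big)+\frac\alpha2\int_0^Tv\,|u-u_{\rm ref}|^2\,\mathrm dt\\
&+\lambda\int_0^T|v^k-v|\,\mathrm dt+\beta\,\mathrm{TV}(v).
\end{aligned} \tag{2.1}
$$

The trust-region subproblem is

$$
\min\ J_{TR}(y,u,v)\quad\text{s.t.}\quad(y,u,v)\in\Theta,\quad\|u-u^k\|_{L^2(0,T)}\le\rho, \tag{2.2}
$$

and its relaxation is

$$
\min\ J_{TR}(y,u,v)\quad\text{s.t.}\quad(y,u,v)\in\tilde\Theta,\quad\|u-u^k\|_{L^2(0,T)}\le\rho. \tag{2.3}
$$

These are problems (3.1) and (3.2) of [3]. Once $u$ is fixed, the total variation is the only term that is not affine in the switch.

**Lemma 2.1.** *For each $u\in L^\infty(0,T)$ there is an affine map $A:L^\infty(0,T)\to\mathbb R$, continuous along uniformly bounded and pointwise convergent sequences, such that*

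$$
J_{TR}(y(u,v),u,v)=A(v)+\beta\,\mathrm{TV}(v)\qquad\text{for all }v\in\mathrm{BV}(0,T;[0,1]).
$$

*Proof.* Since $v^k$ is binary and $0\le v\le1$, we have $|v^k-v|=v^k+(1-2v^k)v$. Hence the two integral terms in (2.1) add up to a constant plus $\int_0^Tgv\,\mathrm dt$, with a fixed $g\in L^1(0,T)$. By well-posedness, $v\mapsto y(u,v)(T)$ is affine and continuous from $L^2(0,T)$ to $L^2(\Omega)$, and $\phi'(y^k(T))$ is a bounded linear functional on $L^2(\Omega)$. This defines the affine map $A$, and its continuity follows by dominated convergence. □

## 3. Exactness of the relaxation

The following theorem is [3, Thm. 3.5], with every $\xi\in[0,1)$ in place of almost every $\xi\in(0,1)$.

**Theorem 3.1.** *Let the assumptions of Sections 1 and 2 hold; in particular, $\beta>0$ and $v^k$ is binary. Suppose that $(\tilde y,\tilde u,\tilde v)$ solves the relaxed problem (2.3). For $\xi\in[0,1)$ set*

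$$
v_\xi=\chi_{\{\tilde v>\xi\}},\qquad y_\xi=y(\tilde u,v_\xi).
$$

*Then $(y_\xi,\tilde u,v_\xi)$ belongs to $\Theta$ and solves both (2.2) and (2.3).*

*Proof.* Let $j=A+\beta\,\mathrm{TV}$, with $A$ from Lemma 2.1 for $u=\tilde u$. The triple $(y(\tilde u,v),\tilde u,v)$ is feasible for (2.3) for every $v\in K:=\mathrm{BV}(0,T;[0,1])$. Hence $\tilde v$ minimizes $j$ over $K$.

Choose a representative of $\tilde v$ with all values in $[0,1]$. For $0<\varepsilon<1-\xi$ define the rescaled slice and remainder

$$
p_\varepsilon=\frac{\min\{(\tilde v-\xi)^+,\varepsilon\}}{\varepsilon},\qquad
q_\varepsilon=\frac{\min\{\tilde v,\xi\}+(\tilde v-\xi-\varepsilon)^+}{1-\varepsilon}.
$$

Both are nondecreasing functions of $\tilde v$ with values in $[0,1]$, and $\tilde v=\varepsilon p_\varepsilon+(1-\varepsilon)q_\varepsilon$. Lemma 1.1 applied to these two summands gives

$$
\mathrm{TV}(\tilde v)=\varepsilon\,\mathrm{TV}(p_\varepsilon)+(1-\varepsilon)\,\mathrm{TV}(q_\varepsilon).
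$$

In particular, $p_\varepsilon,q_\varepsilon\in K$. Since $A$ is affine and $\tilde v$ is a minimizer,

$$
j(\tilde v)=\varepsilon\,j(p_\varepsilon)+(1-\varepsilon)\,j(q_\varepsilon)\ \ge\ \varepsilon\,j(p_\varepsilon)+(1-\varepsilon)\,j(\tilde v), \tag{3.1}
$$

that is, $j(p_\varepsilon)\le j(\tilde v)$.

As $\varepsilon\downarrow0$, the functions $p_\varepsilon$ converge to $v_\xi$ pointwise and boundedly, hence also in $L^1(0,T)$. Continuity of $A$ and lower semicontinuity of $\mathrm{TV}$ yield $j(v_\xi)\le j(\tilde v)$. Because $\beta>0$, this also shows that $\mathrm{TV}(v_\xi)<\infty$.

Thus $(y_\xi,\tilde u,v_\xi)$ is feasible for (2.2), and its cost is at most the minimum of (2.3). Since $\Theta\subset\tilde\Theta$, it solves both problems. □

**Remark 3.2.** The proof also covers several actuators, as in [3, Rem. 3.8]. Let the right-hand side be $\sum_{i=1}^Mv_i\chi_{\omega_i}u_i$, and let the control costs, variations and penalties be summed over $i$. Assume that all $v_i^k$ are binary and that no constraint couples the switches. Freezing all controls except $v_1$ and thresholding $v_1$ gives another relaxed minimizer. We then repeat this for $v_2,\dots,v_M$. Each switch may have its own level $\xi_i\in[0,1)$.

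The assumption that $v^k$ is binary is also made in [3], after (3.3) there, and it holds for all iterates of the algorithm in that paper. It cannot be dropped.

**Example 3.3.** Take $u^k=u_{\rm ref}=0$, $\rho=0$, $\lambda>0$ and $v^k\equiv\frac12$. Then $u=0$, and up to a constant the cost is $\beta\,\mathrm{TV}(v)+\lambda\|v-\frac12\|_{L^1(0,T)}$. The only optimal relaxed switch is $v\equiv\frac12$, so no binary switch is optimal for (2.3).

## 4. Conclusion

We proved that, at an iterate with a binary switch, any minimizer of the relaxed subproblem can be thresholded at any level in $[0,1)$ without loss of optimality. As in [3, Thm. 3.5], the relaxed minimizer is assumed to be given.

The proof in [3] represents the state by the heat semigroup, obtains a minimizer of an auxiliary binary problem by compactness in $\mathrm{BV}$, and then applies the coarea formula and Fubini's theorem. The first two steps can be avoided within that approach, but the coarea formula and the integration over all levels are its core. Here they are replaced by Lemma 1.1 and the two-term identity in (3.1). The closing semicontinuity step is the one that the coarea argument also uses to reach every level. In particular, we need neither the measurability of $\xi\mapsto\mathrm{TV}(v_\xi)$ nor prior knowledge that any superlevel set has finite perimeter, and no exceptional set of levels arises.

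## References

[1] S. Sager, H.G. Bock and M. Diehl, The integer approximation error in mixed-integer optimal control. *Math. Program.* **133** (2012) 1–23.

[2] S. Leyffer and P. Manns, Sequential linear integer programming for integer optimal control with total variation regularization. *ESAIM: COCV* **28** (2022) 66.

[3] P. Bock de Barillas, F.M. Hante and M. Hintermüller, Exact relaxation in optimal switching control for the heat equation. *ESAIM: COCV* **32** (2026) 39.

[4] T.F. Chan, S. Esedoḡlu and M. Nikolova, Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM J. Appl. Math.* **66** (2006) 1632–1648.

[5] M. Burger, Y. Dong and M. Hintermüller, Exact relaxation for classes of minimization problems with binary constraints. Preprint arXiv:1210.7507 (2012).

[6] W.H. Fleming and R. Rishel, An integral formula for total gradient variation. *Arch. Math.* **11** (1960) 218–222.

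[7] A. Chambolle, V. Caselles, D. Cremers, M. Novaga and T. Pock, An introduction to total variation for image analysis, in *Theoretical Foundations and Numerical Methods for Sparse Recovery*, edited by M. Fornasier. De Gruyter, Berlin (2010) 263–340.

[8] E. Bombieri, E. De Giorgi and E. Giusti, Minimal cones and the Bernstein problem. *Invent. Math.* **7** (1969) 243–268.

[9] R.L. Jerrard, A. Moradifam and A.I. Nachman, Existence and uniqueness of minimizers of general least gradient problems. Preprint arXiv:1305.0535 (2013).

[10] H. Hakkarainen, R. Korte, P. Lahti and N. Shanmugalingam, Stability and continuity of functions of least gradient. Preprint arXiv:1410.2228 (2014).

[11] G.H. Hardy and J.E. Littlewood, Some properties of fractional integrals. I. *Math. Z.* **27** (1928) 565–606.

[12] D. Schmeidler, Integral representation without additivity. *Proc. Amer. Math. Soc.* **97** (1986) 255–261.

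[13] L.C. Evans, *Partial Differential Equations*, 2nd edn. American Mathematical Society, Providence, RI (2010).
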